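\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,cite}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\oq}{\overline{q}}
\newcommand{\ou}{\overline{u}}
\newcommand{\op}{\overline{p}}

\begin{document}

\title{Sharp asymptotics of parabolic Neumann boundary optimal controls for a large heat transfer coefficient in smooth domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
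Heat conduction in a smooth bounded domain of $\R^n$, $n\ge2$, is controlled through the flux on a part $\Gamma_2$ of the boundary, with a quadratic cost. The other part $\Gamma_1$ meets $\Gamma_2$ along a smooth nonempty interface. It carries either a temperature $b$, or a Robin condition with external temperature $b$ and coefficient $\alpha$. Bollo, Gariboldi and Tarzia proved that the optimal controls of the second problem converge to that of the first as $\alpha\to\infty$. We determine how fast, for square integrable sources and targets and compatible $H^1$ initial data. If $b\in H^1(\Gamma_1)$, the distance between the controls is $(c+o(1))\,\alpha^{-1}(\log\alpha)^{3/2}$. The constant $c$ is explicit in terms of the limit adjoint state, and it is positive for an open dense set of targets. If $b\in H^s(\Gamma_1)$ with $1/2\le s<1$, the distance is $o(\alpha^{-s})$, and this is best possible. We also find the leading term of the error for the adjoint states and, when $b\in H^{3/2}(\Gamma_1)$, for the system states and the optimal costs.
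\end{abstract}

\textbf{keywords:} Parabolic variational equalities, Optimal control, Mixed boundary conditions, Order of convergence, Boundary layers.

\section{Introduction}

Our setting is that of \cite{BGT}. Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain with boundary $\Gamma$ and outer normal $\nu$. The regularity of the geometry is understood throughout in the following sense.
\begin{itemize}
\item[(G)] $\Gamma$ is of class $C^\infty$. It is the disjoint union of two relatively open sets $\Gamma_1$, $\Gamma_2$ and of their common boundary $\Sigma$, which is a nonempty compact $C^\infty$ submanifold of dimension $n-2$.
\end{itemize}
For $n=2$ the interface $\Sigma$ is a finite set, with the counting measure. Given $T>0$ and $\alpha>0$, the systems $S$ and $S_\alpha$ in $\Omega\times(0,T)$ are
\begin{align}
&\dot u-\Delta u=g, && u|_{\Gamma_1}=b, && -\partial_\nu u|_{\Gamma_2}=q, && u(0)=v_b,\label{S}\\
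&\dot u-\Delta u=g, && -\partial_\nu u|_{\Gamma_1}=\alpha(u-b), && -\partial_\nu u|_{\Gamma_2}=q, && u(0)=v_b.\label{Sa}
\end{align}
We abbreviate $L^2(0,T;X)$ to $L^2(X)$ and put
\[
H=L^2(\Omega),\quad V=H^1(\Omega),\quad V_0=\{v\in V: v|_{\Gamma_1}=0\},\quad Q=L^2(\Gamma_2),
\]
\[
\cH=L^2(H),\qquad \cQ=L^2(Q),\qquad \cE=L^2(L^2(\Sigma)),
\]
\[
a(u,v)=(\nabla u,\nabla v)_H,\quad a_\alpha(u,v)=a(u,v)+\alpha(u,v)_{L^2(\Gamma_1)},\quad L(t,v)=(g(t),v)_H-(q(t),v)_Q .
\]
The standing hypotheses on the data are $g\in\cH$, $q\in\cQ$, $v_b\in V$ and $b=v_b|_{\Gamma_1}\in H^{1/2}(\Gamma_1)$. The solutions $u_q\in v_b+L^2(V_0)$ of (\ref{S}) and $u_{\alpha q}\in L^2(V)$ of (\ref{Sa}) have initial value $v_b$ and satisfy
\begin{align}
\langle\dot u_q,v\rangle+a(u_q,v)&=L(t,v) &&\forall v\in V_0,\label{var}\\
\langle\dot u_{\alpha q},v\rangle+a_\alpha(u_{\alpha q},v)&=L(t,v)+\alpha(b,v)_{L^2(\Gamma_1)} &&\forall v\in V.\label{vara}
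\end{align}
For a target $z_d\in\cH$ and a constant $M>0$, the optimal controls $\oq$ and $\oq_\alpha$ are the unique minimizers in $\cQ$ of
\[
J(q)=\frac12\|u_q-z_d\|_\cH^2+\frac M2\|q\|_\cQ^2,\qquad
J_\alpha(q)=\frac12\|u_{\alpha q}-z_d\|_\cH^2+\frac M2\|q\|_\cQ^2 .
\]
We call $\ou$, $\ou_\alpha$ the corresponding system states and $\op$, $\op_\alpha$ the adjoint states.

In \cite[Theorem 3.3]{BGT} it is proved that, as $\alpha\to\infty$, $\oq_\alpha\to\oq$ in $\cQ$, and that the system and adjoint states converge in $L^2(V)$, with their time derivatives converging in $L^2(V_0')$. The argument is by compactness. It does not use the smoothness of $\Sigma$, and it gives no rate. Results of the same kind were obtained in \cite{GT} for elliptic boundary controls, in \cite{MT} for parabolic distributed controls and in \cite{TBG} for simultaneous controls. In \cite{BoGT} the order $1/\alpha$ was computed from explicit stationary solutions in a rectangle, an annulus and a spherical shell; see \cite{BOT} for explicit discrete solutions. The Robin penalization of Dirichlet data and of Dirichlet controls is studied in \cite{BEM,BER,CMR}.

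The closest quantitative results that we know concern a single stationary equation in the plane. In \cite{CD}, Costabel and Dauge gave a complete expansion with corner layers. They deduced the sharp orders $\alpha^{-1}\log\alpha$ in $H$, $\alpha^{-1/2}$ in $V$ and $\alpha^{-1}(\log\alpha)^{1/2}$ in $L^2(\Gamma_1)$. In \cite{GL}, Gravina and Leoni recovered the last two by $\Gamma$-convergence and expanded the minimal energy. We take from these papers the idea of a half-plane layer at the scale $1/\alpha$, whose logarithmic tail is responsible for the logarithms below.

Our aim is to replace the convergence theorem of \cite{BGT} by sharp asymptotic formulas, in every dimension and with no further hypothesis on $g$ or $z_d$. At distance $r$ from a point $y\in\Sigma$, the trace of $\op$ on $\Gamma_2$ behaves like $\kappa(y,t)\sqrt r$, with $\kappa\in\cE$. Under (G) we prove, among other things, that
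\[
\lim_{\alpha\to\infty}\sqrt\alpha\,\|\op_\alpha-\op\|_{L^2(V)}=\frac{\|\kappa\|_\cE}{2},\qquad
\lim_{\alpha\to\infty}\frac{\alpha}{(\log\alpha)^{3/2}}\|\oq_\alpha-\oq\|_\cQ=\frac{\|\kappa\|_\cE}{2\sqrt3\,\pi M}.
\]
The first formula holds under the standing hypotheses. The second holds for $b\in H^1(\Gamma_1)$, and this space cannot be replaced by $H^s(\Gamma_1)$ for any $s<1$. The main tool is a layer approximation of the resolvent whose error is uniform in the spectral parameter and involves only the $L^2$ norm of the right-hand side.

The plan is the following. In Section 2 we describe the singularity of $S$ and the layer of $S_\alpha$ at the interface. In Section 3 we compare the two systems for fixed data. In Section 4 we prove the main result, Theorem \ref{main}. Finally, in Section 5 we show that the orders found for the optimal controls cannot be improved.

\section{The Systems $\mathbf{S}$ and $\mathbf{S_\alpha}$ near the Interface}

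In this Section we fix coordinates, isolate the singular part of the heat flux, and construct the layer profile. From now on
\[
\alpha\ge3,\qquad \ep=1/\alpha,\qquad \ell=\log\alpha .
\]
Constants $C,c>0$ may depend on the geometry, on $T$, $M$ and on the Sobolev exponents, but not on $\alpha$, on the spectral parameter $\tau$ or on the data. Spaces are complexified whenever $\tau$ appears. Recall that $\|v\|_V^2\le Ca_\alpha(v,v)$.

Let $\Pi=\{x=(x_1,x_2):x_2>0\}$, with polar coordinates $(r,\theta)$ and boundary half-lines $I_+=\{\theta=0\}$ and $I_-=\{\theta=\pi\}$. For a small $r_0\in(0,1)$, a neighbourhood $\cT$ of $\Sigma$ in $\overline\Omega$ is parametrized by $(x,y)\in(\overline\Pi\cap\{r<r_0\})\times\Sigma$ as follows. Starting from $y$, we travel a signed distance $x_1$ (positive in $\Gamma_1$) along the geodesic of $\Gamma$ normal to $\Sigma$, and then a distance $x_2$ along $-\nu$. In these coordinates $\partial_\nu=-\partial_2$, and the metric, the volume element and the surface element agree with those of the product $\Pi\times\Sigma$ up to $O(r)$. By the Gauss lemma, $\Delta-\Delta_x$ is locally a combination, with smooth coefficients, of
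\begin{equation}\label{lap}
x_2\partial_1^2,\qquad \partial_1\partial_{y_i},\qquad \partial_{y_i}\partial_{y_j}\qquad\text{and first order derivatives.}
\end{equation}
We set $r=r_0$ outside $\cT$, and $\rho=r+\ep$. We fix a smooth cut-off $\chi=\chi(r)$, equal to $1$ for $r\le r_0/4$ and to $0$ for $r\ge r_0/2$. We also fix $d\in C^\infty(\overline\Omega)$ equal near $\Gamma$ to the distance to $\Gamma$, and we put
\[
\sigma=r^{1/2}\sin(\theta/2).
\]

\begin{lem}\label{hardy}
(i) If $0<\delta\le1/2$, then $\|r^{-\delta/2}h\|_{L^2(\Gamma)}\le C\|h\|_{H^\delta(\Gamma)}$ for all $h\in H^\delta(\Gamma)$.

(ii) $\|(r\rho)^{-1/2}\varphi\|_H^2\le Ca_\alpha(\varphi,\varphi)$ for all $\varphi\in V$.
\end{lem}

\begin{proof}
Only the part in $\cT$ matters. For (i), use in the variable $x_1$ the embedding $H^\delta\subset L^m$ with $1/m=1/2-3\delta/4$, together with H\"older's inequality, and integrate in $y$. For (ii), divide
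\[
\int_0^\pi|\varphi|^2d\theta\le C|\varphi(r,0,y)|^2+Cr^2\int_0^\pi|\nabla_x\varphi|^2d\theta
\]
by $\rho$, integrate with respect to $dr\,dy$, and use $1/\rho\le\alpha$ and $r^2/\rho\le r$.
\end{proof}

Let $A$ and $A_\alpha$ be the positive self-adjoint operators in $H$ defined by $a$ on $V_0$ and by $a_\alpha$ on $V$. Functions in $D(A)$ are of class $H^2$ away from $\Sigma$. We use the classical planar decomposition in the following localized form (see \cite[Section 4.4]{Gr1}, and also \cite[Theorem 1.1]{GL}). If $z\in H^1(\Pi)$, $\Delta z\in L^2(\Pi)$, $z=0$ on $I_+$ and $\partial_2z=0$ on $I_-$, then there is a constant $c_z$ such that
\begin{equation}\label{planar}
|c_z|+\|z-c_z\chi\sigma\|_{H^2(\Pi)}\le C\big(\|\Delta z\|_{L^2(\Pi)}+\|z\|_{L^2(\Pi)}\big).
\end{equation}
The next lemma is a version of (\ref{planar}) with parameters. Its proof, by tangential expansion and scaling, follows the usual method for edges \cite{Da,Gr2}. We denote by $\|\cdot\|_*$ the norm of $L^2((0,r_0)\times\Sigma;dr\,dy)$.

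\begin{lem}\label{dec}
(i) For $v\in D(A)$, the functions $r^{-1/2}v(-r,0,\cdot)$ are bounded in $L^2(\Sigma)$ by $C\|Av\|_H$, and the limit
\begin{equation}\label{defk}
k(v)=\lim_{r\to0^+}r^{-1/2}v(-r,0,\cdot)
\end{equation}
exists in $L^2(\Sigma)$.

(ii) Let $\tau\in\R$ and $f=(A+i\tau)v$. There are $\psi\in V$ and $K=K(r,y)\in H^1((0,r_0)\times\Sigma)$, with $K=0$ for $r\ge r_0/2$, such that
\begin{equation}\label{green}
(Av,\varphi)_H-a(v,\varphi)=\int_{\Gamma_1}\Big(\frac{K}{2\sqrt r}+\psi\Big)\overline\varphi\,d\gamma\qquad\forall\varphi\in V,
\end{equation}
and
\begin{equation}\label{Kest}
\begin{split}
&(1+|\tau|)^{1/2}\big(\|\psi\|_H+\|K\|_*\big)+\|\psi\|_V+\|\nabla K\|_*\\
&\qquad+\|r^{-1}(K-k(v))\|_*+\sup_r\|K(r,\cdot)\|_{L^2(\Sigma)}\le C\|f\|_H .
\end{split}
\end{equation}
\end{lem}

\begin{proof}
Since $A$ is self-adjoint and coercive,
\[
\|Av\|_H+(1+|\tau|)^{1/2}\|v\|_V+|\tau|\,\|v\|_H\le C\|f\|_H .
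\]
Let $X$ be a smooth vector field on $\overline\Omega$ tangent to $\Gamma$ and to $\Sigma$. Composition with its flow $\Phi_h$ preserves $V_0$. For $\varphi\in V_0$, a change of variables gives
\[
a(v\circ\Phi_h-v,\varphi)=(Av,\varphi\circ\Phi_{-h}-\varphi)_H+O(h)\|v\|_V\|\varphi\|_V=O(h)\|Av\|_H\|\varphi\|_V .
\]
Hence $\|Xv\|_V\le C\|Av\|_H$. We apply this to cut-offs of $\partial_{y_i}$ and of $x_2\partial_1$. By (\ref{lap}), the function $\tilde v=\chi v$, extended by zero, satisfies
\begin{equation}\label{tang}
\|\Delta_x\tilde v\|_{L^2(\Pi\times\Sigma)}+\|(1+|\tau|-\Delta_\Sigma)\tilde v\|_{L^2(\Pi\times\Sigma)}\le C\|f\|_H .
\end{equation}

Let $(\phi_j)$ be an orthonormal basis of $L^2(\Sigma)$ with $-\Delta_\Sigma\phi_j=\lambda_j\phi_j$; for $n=2$ all $\lambda_j$ are zero. Put $N_j=(1+|\tau|+\lambda_j)^{1/2}$ and write $\tilde v=\sum v_j(x)\phi_j(y)$. Each $v_j$ satisfies the mixed conditions on $I_\pm$. Applying (\ref{planar}) to $v_j(x/N_j)$ and scaling back, we obtain $v_j=k_j\chi(N_jr)\sigma+z_j$, where, with norms in $L^2(\Pi)$,
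\[
N_j|k_j|^2+\|\nabla^2z_j\|^2+N_j^2\|\nabla z_j\|^2+N_j^4\|z_j\|^2\le C\big(\|\Delta v_j\|^2+N_j^4\|v_j\|^2\big).
\]
By (\ref{tang}), the sum over $j$ is at most $C\|f\|_H^2$. Define
\[
k=\sum k_j\phi_j,\quad K=\sum k_j\chi(N_jr)\phi_j,\quad v'=(1-\chi)v+\sum z_j\phi_j,\quad \psi=\nabla d\cdot\nabla v' .
\]
Then $v=K\sigma+v'$ and $\|v'\|_{H^2(\Omega)}+|\tau|^{1/2}\|v'\|_V\le C\|f\|_H$. Moreover,
\[
\int_0^\infty\Big(N^2\chi(Nr)^2+N^2\chi'(Nr)^2+r^{-2}(1-\chi(Nr))^2\Big)dr=CN .
\]
This proves (\ref{Kest}), with $k$ in place of $k(v)$.

In two variables $H^2\subset C^{0,3/4}$, and $v'$ vanishes on $\Gamma_1$. Thus $\|v'(-r,0,\cdot)\|_{L^2(\Sigma)}\le Cr^{3/4}\|f\|_H$. As $K(r,\cdot)\to k$ in $L^2(\Sigma)$, the limit (\ref{defk}) exists and equals $k$. The bound in (i) follows by taking $\tau=0$.

Finally, $-\partial_\nu v=K/(2\sqrt r)+\psi$ on $\Gamma_1$, so (\ref{green}) holds when $\varphi$ vanishes near $\Sigma$. Such functions are dense in $V$, because $\Sigma$ has codimension two. Both sides of (\ref{green}) are continuous on $V$ by Lemma \ref{hardy}(i) with $\delta=1/2$.
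\end{proof}

The layer solves the half-plane problem of \cite{CD,GL}. We give a direct construction, with the constants that will be needed.

\begin{lem}\label{prof}
There is a real harmonic function $Y$ in $\Pi$, smooth in $\overline\Pi\setminus\{0\}$, with $\nabla Y\in L^2(\Pi)$, such that
\begin{equation}\label{Yweak}
\int_\Pi\nabla Y\cdot\nabla\varphi\,dx+\int_{I_+}Y\varphi\,dr=\int_{I_+}\frac{\varphi}{2\sqrt r}\,dr
\end{equation}
for every $\varphi\in H^1(\Pi)$ with bounded support, and
\begin{itemize}
\item[(i)] $|Y|+r|\nabla Y|\le C(1+r)^{-1/2}\log(2+r)$;
\item[(ii)] $Y(r,0)=\dfrac1{2\sqrt r}+O(r^{-1})$ and $Y(-r,0)=\dfrac{\log r}{2\pi\sqrt r}+O(r^{-1/2})$ as $r\to\infty$;
\item[(iii)] $\|\nabla Y\|_{L^2(\Pi)}=1/2$.
\end{itemize}
\end{lem}

\begin{proof}
The function
\[
\Lambda=\frac1{2\pi\sqrt r}\Big(\log r\,\sin\frac\theta2+(\pi-\theta)\cos\frac\theta2\Big)
\]
is the real part of $(2\pi)^{-1}\zeta^{-1/2}\log\zeta$, where $\zeta=-x_1-ix_2$. It is harmonic, it equals $1/(2\sqrt r)$ on $I_+$, and $\partial_2\Lambda=0$ on $I_-$. Put $Y_0=(1-\chi)\Lambda-\chi\sigma$. Then $Y=Y_0+Y_1$ solves (\ref{Yweak}) if $Y_1$ is a weak solution of
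\begin{equation}\label{Y1}
-\Delta Y_1=\Delta Y_0\ \text{ in }\Pi,\qquad Y_1-\partial_2Y_1=(1-\chi)\partial_2\Lambda\ \text{ on }I_+,\qquad \partial_2Y_1=0\ \text{ on }I_- .
\end{equation}
Here $\Delta Y_0$ is bounded with bounded support, and the datum on $I_+$ is $O((1+r)^{-1})$.

Let $(R,\vartheta)$ be the polar coordinates of $(x_1,x_2+\beta)$, so that $R\ge\beta$ in $\overline\Pi$, and let
\[
W=R^{-1/2}\sin(\vartheta/2)+R^{-1}(2\cos\vartheta-1).
\]
A computation gives
\[
-\Delta W=R^{-3},\qquad \partial_2W=\tfrac12R^{-3/2}\cos(3\vartheta/2)+R^{-2}(\sin\vartheta-2\sin2\vartheta).
\]
We fix $\beta$ large. Considering separately $\vartheta\le\pi/4$ and $\vartheta\ge\pi/4$, we get $W\ge c/R$ in $\overline\Pi$, and then $W-\partial_2W\ge c/R$ on $I_+$. Since $\cos(3\vartheta/2)\le-c\sin\vartheta$ on $[\pi/2,\pi]$, we also have $-\partial_2W\ge0$ on $I_-$.

Now solve (\ref{Y1}) in $\Pi\cap\{r<N\}$, with zero values on the arc. By the weak maximum principle the solution is bounded in modulus by $CW$, with $C$ independent of $N$. By Caccioppoli's inequality, a subsequence converges weakly in $H^1$ on bounded sets to a solution of (\ref{Y1}) with $|Y_1|\le CW$. We have $W\le CR^{-1/2}$ everywhere, and $W\le C/R$ on $I_+$, where $\sin\vartheta=\beta/R$. This proves (ii) and the bound for $|Y|$ in (i).

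To bound the gradient, suppose that a function $U$ in the unit half-disc satisfies $\partial_2U=\lambda U$ on the flat side, with a constant $\lambda\ge0$. Then, in the half-disc of radius $1/2$,
\[
|\nabla U|\le C(\|U\|_{L^\infty}+\|\Delta U\|_{C^2}),
\]
with $C$ independent of $\lambda$. Indeed, the boundary term has a favourable sign in Caccioppoli's inequality for $U$, $\partial_1U$ and $\partial_1^2U$, and the equation then gives a local $H^3$ bound. We use this estimate, or the interior one, after rescaling discs of radius comparable to $r$. For $r\le1$ we apply it to $Y+\sigma$, which satisfies homogeneous conditions on $I_\pm$. For $r\ge1$ we apply it to $Y-1/(2\sqrt{x_1})$ near $I_+$, and to $Y$ elsewhere. This completes (i). As $Y$ is of class $H^1$ on bounded sets, it also shows that $\nabla Y\in L^2(\Pi)$.

For (iii), write $h(r)=Y(r,0)$, so that $\partial_2Y=h-1/(2\sqrt r)$ on $I_+$. Green's formula gives
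\[
\int_0^\infty h\Big(h-\frac1{2\sqrt r}\Big)dr=-\|\nabla Y\|^2_{L^2(\Pi)} .
\]
The Rellich field $(x\cdot\nabla Y)\nabla Y-\frac12|\nabla Y|^2x$ is divergence free. Since $\nabla Y\in L^2(\Pi)$, its flux through half-circles tends to zero along suitable radii tending to $0$ and to $\infty$. Hence $\int_0^\infty rh'\,(h-1/(2\sqrt r))\,dr=0$. We integrate the identity
\[
\frac{d}{dr}\big(rh^2-\sqrt r\,h\big)=(2rh'+h)\Big(h-\frac1{2\sqrt r}\Big)
\]
over $(0,\infty)$. By (ii), the result is $\frac14-\frac12=-\|\nabla Y\|_{L^2(\Pi)}^2$.
\end{proof}

In $\cT$ we define
\[
Y_\alpha(x)=\ep^{1/2}Y(\alpha x),\qquad \Theta_\alpha(r)=\frac{\log(1+\alpha r)}{2\pi\alpha\sqrt r}.
\]
The symbols $Y_\alpha$, $\nabla Y_\alpha$ and $\Theta_\alpha$ mean zero outside $\cT$. By Lemma \ref{prof}(i),
\begin{equation}\label{Ya}
|Y_\alpha|+r|\nabla Y_\alpha|\le C\ep\rho^{-1/2}\log(2+\alpha r)\le C\ep\ell\rho^{-1/2}.
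\end{equation}

\begin{lem}\label{norms}
Uniformly for $k,k'\in\cE$, we have
\begin{align}
\|k\nabla Y_\alpha\|_\cH&=\big(\tfrac12\ep^{1/2}+O(\ep)\big)\|k\|_\cE,\label{n1}\\
\|k(Y_\alpha-\Theta_\alpha)\|_\cQ&\le C\ep\ell^{1/2}\|k\|_\cE,\label{n2}\\
\|k\Theta_\alpha\|_\cQ&=\Big(\frac{\ep\ell^{3/2}}{2\sqrt3\,\pi}+O(\ep\ell^{1/2})\Big)\|k\|_\cE,\label{n3}\\
(kY_\alpha,k'Y_\alpha)_{L^2(L^2(\Gamma_1))}&=\tfrac14\ep^2\ell\,(k,k')_\cE+O(\ep^2)\|k\|_\cE\|k'\|_\cE .\label{n4}
\end{align}
\end{lem}

\begin{proof}
By Lemma \ref{prof}, $\int_{r<r_0}|\nabla_xY_\alpha|^2(1+O(r))\,dx=\ep/4+O(\ep^2\ell^3)$, which gives (\ref{n1}). On $\Gamma_2$ we have $|Y_\alpha-\Theta_\alpha|\le C\ep\rho^{-1/2}$, which gives (\ref{n2}). Next,
\[
\int_0^{r_0}\Theta_\alpha^2(1+O(r))\,dr=\frac{\ep^2}{4\pi^2}\int_0^{\alpha r_0}\frac{\log^2(1+R)}{R}\,dR+O(\ep^2\ell^2)=\frac{\ep^2\ell^3}{12\pi^2}+O(\ep^2\ell^2).
\]
Finally, $\int_0^{r_0}Y_\alpha(r,0)^2(1+O(r))\,dr=\ep^2(\ell/4+O(1))$.
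\end{proof}

\section{Estimations between the Systems $\mathbf{S}$ and $\mathbf{S_\alpha}$}

We now compare the two systems when they have the same data. We treat first the resolvents, then the evolutions with homogeneous boundary conditions, and last the system states. For $s\ge1/2$ we set
\begin{equation}\label{omega}
\omega_s=\begin{cases}\alpha^{-s}&\text{if }1/2\le s<1,\\ \alpha^{-1}(\log\alpha)^{3/2}&\text{if }s=1,\\ \alpha^{-1}\log\alpha&\text{if }s>1.\end{cases}
\end{equation}
Thus $\ep\ell\le C\omega_s$ in all cases, and $\ep\ell=o(\omega_s)$ if $s\le1$.

\begin{prop}\label{res}
Let $\tau\in\R$, $v\in D(A)$, $k=k(v)$, $f=(A+i\tau)v$ and $w=(A_\alpha+i\tau)^{-1}f-v$. Then
\begin{gather}
(1+|\tau|)^{1/2}\|w\|_H+|\tau|\,\|w\|_{V_0'}+\|\nabla w-k\nabla Y_\alpha\|_H+\|w-kY_\alpha\|_Q\le C\ep\ell\|f\|_H,\label{r1}\\
\|w-kY_\alpha\|_{L^2(\Gamma_1)}\le C\ep\|f\|_H,\label{r2}\\
\|w\|_{H^{1-s}(\Gamma)}\le C\omega_s\|f\|_H\qquad(s\ge1/2).\label{r3}
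\end{gather}
\end{prop}

\begin{proof}
We may assume $\|f\|_H=1$. Take $K$ and $\psi$ from Lemma \ref{dec}, and let $Z=KY_\alpha\in V$. For a function $F(r,y)$, the norm $\|r^{-1/2}F\|_{L^2(\cT)}$ is equivalent to $\|F\|_*$. Hence (\ref{Ya}) and (\ref{Kest}) give
\begin{equation}\label{Zest}
(1+|\tau|)^{1/2}\|Z\|_H+\|Y_\alpha\nabla K\|_H+\|(K-k)\nabla Y_\alpha\|_H+\|(K-k)Y_\alpha\|_Q\le C\ep\ell .
\end{equation}
On $\Gamma_1$ we have $|Y_\alpha|\le C\ep\rho^{-1/2}$ by Lemma \ref{prof}(ii), so that
\begin{equation}\label{Zest1}
\|(K-k)Y_\alpha\|_{L^2(\Gamma_1)}\le C\ep .
\end{equation}

\textbf{Step 1.} We claim that the residual
\[
\mathcal R(\varphi)=a_\alpha(Z,\varphi)-\int_{\Gamma_1}\frac{K}{2\sqrt r}\,\overline\varphi\,d\gamma
\]
satisfies
\begin{equation}\label{resid}
|\mathcal R(\varphi)|\le C\ep\ell\,a_\alpha(\varphi,\varphi)^{1/2}\qquad\forall\varphi\in V.
\end{equation}
It suffices to take $\varphi$ smooth. Write $d\gamma=\mu(x_1,y)\,dx_1dy$, where $\mu=1+O(r)$ is smooth. We rescale (\ref{Yweak}), test it with $\mu K\overline\varphi$ for almost every $y$, and integrate over $\Sigma$. The boundary terms so obtained are exactly those of $\mathcal R$, and therefore
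\[
\mathcal R(\varphi)=a(Z,\varphi)-\int_\Sigma\int_\Pi\nabla_xY_\alpha\cdot\nabla_x(\mu K\overline\varphi)\,dx\,dy .
\]
The two terms containing $K\nabla_xY_\alpha\cdot\nabla_x\overline\varphi$ cancel up to a factor $O(r)$. Using (\ref{Ya}), we get
\begin{align*}
|\mathcal R(\varphi)|&\le C\int_\cT\big(|Y_\alpha||\nabla K|+r|K||\nabla Y_\alpha|\big)|\nabla\varphi|+C\int_\cT\big(|K|+|\nabla K|\big)|\nabla Y_\alpha||\varphi|\\
&\le C\ep\ell\int_\cT\frac{|K|+|\nabla K|}{\sqrt r}\Big(|\nabla\varphi|+\frac{|\varphi|}{\sqrt{r\rho}}\Big).
\end{align*}
Now (\ref{resid}) follows from (\ref{Kest}) and Lemma \ref{hardy}(ii).

\textbf{Step 2.} By (\ref{green}),
\begin{equation}\label{weq}
i\tau(w,\varphi)_H+a_\alpha(w,\varphi)=\int_{\Gamma_1}\Big(\frac K{2\sqrt r}+\psi\Big)\overline\varphi\,d\gamma\qquad\forall\varphi\in V.
\end{equation}
Hence $e=w-Z-\ep\psi$ satisfies
\[
i\tau(e,\varphi)_H+a_\alpha(e,\varphi)=-\mathcal R(\varphi)-i\tau(Z+\ep\psi,\varphi)_H-\ep a(\psi,\varphi).
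\]
By (\ref{Kest}), (\ref{Zest}) and (\ref{resid}), the right-hand side is at most $C\ep\ell\,(a_\alpha(\varphi,\varphi)+|\tau|\|\varphi\|_H^2)^{1/2}$ in modulus. Taking $\varphi=e$, and then real and imaginary parts, we find
\begin{equation}\label{eest}
\|e\|_V+|\tau|^{1/2}\|e\|_H+\alpha^{1/2}\|e\|_{L^2(\Gamma_1)}\le C\ep\ell .
\end{equation}
Together with (\ref{Kest}), (\ref{Zest}) and (\ref{Zest1}), this gives (\ref{r2}) and the bounds for all terms of (\ref{r1}) except the second. For that one, take $\varphi\in V_0$ in (\ref{weq}):
\[
|\tau|\,|(w,\varphi)_H|=|a(w,\varphi)|\le|\mathcal R(\varphi)|+|a(e+\ep\psi,\varphi)|\le C\ep\ell\|\varphi\|_V .
\]

\textbf{Step 3.} From (\ref{r1}), (\ref{r2}) and (\ref{Ya}) we get $\|w\|_{L^2(\Gamma)}\le C\ep\ell^{3/2}$, and $\|r^{\delta/2}w\|_{L^2(\Gamma)}\le C\ep\ell$ for each $\delta>0$. The first bound is (\ref{r3}) for $s=1$. The second gives (\ref{r3}) for $s>1$, by duality and Lemma \ref{hardy}(i) with $\delta=\min\{s-1,1/2\}$.

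Let $1/2\le s<1$. Since $\|w-Z\|_V\le C\ep\ell$, we only have to estimate $Z$. Take a partition of unity $(\zeta_m(r))_{m\ge0}$ such that $\rho$ is comparable to $2^m\ep$ on the support of $\zeta_m$, and $|\zeta_m'|\le C/\rho$. Only the indices with $2^m\le C\alpha$ contribute. We use the first inequality in (\ref{Ya}), the bound for $\sup_r\|K(r,\cdot)\|_{L^2(\Sigma)}$, (\ref{Zest}), and near $r=0$ the fact that $\nabla Y\in L^2(\Pi)$. They give
\[
\|\zeta_mZ\|_{L^2(\Gamma)}\le C\ep(1+m),\qquad
\|\zeta_mZ\|_V\le C\ep^{1/2}2^{-m/2}(1+m)+C\ep\ell\le C\ep^{1/2}2^{-m/4}.
\]
By interpolation and the trace theorem,
\[
\|\zeta_mZ\|_{H^{1-s}(\Gamma)}\le C\|\zeta_mZ\|_{L^2(\Gamma)}^{2s-1}\|\zeta_mZ\|_V^{2-2s}\le C\ep^s(1+m)2^{-m(1-s)/2}.
\]
Summing over $m$ completes the proof.
\end{proof}

Let $\cW=L^2(D(A))\cap H^1(0,T;H)$. Recall that $\cW\subset C([0,T];V_0)$, and that $v\mapsto(\dot v+Av,v(0))$ is an isomorphism from $\cW$ onto $\cH\times V_0$. By Lemma \ref{dec}(i), for $v\in\cW$ the limit (\ref{defk}) exists in $\cE$, and $k:\cW\to\cE$ is bounded.

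\begin{prop}\label{evol}
Let $v\in\cW$ and $k=k(v)$. Let $v_\alpha$ solve $\dot v_\alpha+A_\alpha v_\alpha=\dot v+Av$ with $v_\alpha(0)=v(0)$, and put $w=v_\alpha-v$. Then
\begin{gather}
\|w\|_\cH+\|\dot w\|_{L^2(V_0')}+\|\nabla w-k\nabla Y_\alpha\|_\cH+\|w-kY_\alpha\|_\cQ\le C\ep\ell^{3/2}\|v\|_\cW,\label{p1}\\
\|w-kY_\alpha\|_{L^2(L^2(\Gamma_1))}\le C\ep\|v\|_\cW .\label{p2}
\end{gather}
If $v(0)=0$, then (\ref{p1}) holds with $\ep\ell$ in place of $\ep\ell^{3/2}$, and moreover
\begin{equation}\label{p3}
\|r^{1/4}w\|_\cQ\le C\ep\ell\|v\|_\cW,\qquad \|w\|_{L^2(H^{1-s}(\Gamma))}\le C\omega_s\|v\|_\cW\quad(s\ge1/2).
\end{equation}
\end{prop}

\begin{proof}
By reflection and cut-off, extend $v$ to $v^*\in L^2(\R;D(A))\cap H^1(\R;H)$, with compact support and norm at most $C\|v\|_\cW$. If $v(0)=0$, take $v^*=0$ for $t<0$. Put $f=\dot v^*+Av^*$ and
\[
w^*(t)=\int_{-\infty}^te^{-(t-t')A_\alpha}f(t')\,dt'-v^*(t).
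\]
The Fourier transform of $w^*$ in time is
\[
\widehat{w^*}(\tau)=\big((A_\alpha+i\tau)^{-1}-(A+i\tau)^{-1}\big)\widehat f(\tau).
\]
By Proposition \ref{res} and Plancherel's theorem, $w^*$ satisfies (\ref{p1}) with $\ep\ell$, as well as (\ref{p2}) and the second bound in (\ref{p3}). The first bound in (\ref{p3}) then follows from (\ref{Ya}). If $v(0)=0$, then $w=w^*$ on $(0,T)$ and we are done.

In general $w=w^*-z$, where $z(t)=e^{-tA_\alpha}w^*(0)$. We use (\ref{r1}) for $|\tau|\le\alpha^2$, and the elementary bound $\|\widehat{w^*}(\tau)\|_H\le2|\tau|^{-1}\|\widehat f(\tau)\|_H$ for $|\tau|>\alpha^2$. The Cauchy--Schwarz inequality gives
\[
\|w^*(0)\|_H\le C\int_\R\|\widehat{w^*}(\tau)\|_H\,d\tau\le C\ep\ell^{3/2}\|v\|_\cW .
\]
On the other hand, the energy identity yields
\[
\|z\|_{L^2(V)}+\|\dot z\|_{L^2(V_0')}+\alpha^{1/2}\|z\|_{L^2(L^2(\Gamma_1))}\le C\|w^*(0)\|_H .
\]
Thus (\ref{p1}) and (\ref{p2}) hold for $w$.
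\end{proof}

For $G\in\cH$, let $PG$ and $P_\alpha G$ be the solutions of $-\dot p+Ap=G$ and $-\dot p+A_\alpha p=G$ with $p(T)=0$. We write
\[
w_G=P_\alpha G-PG .
\]
We have $\|PG\|_\cW\le C\|G\|_\cH$. After reversing time, $w_G$ satisfies all the estimates of the case $v(0)=0$ of Proposition \ref{evol}, with $k=k(PG)$.

\begin{prop}\label{states}
Let $q$ be the trace on $\Gamma_2$ of some $\xi\in\cW$, and let $b\in H^s(\Gamma_1)$, $s\ge1/2$. Put $e_\alpha=u_{\alpha q}-u_q$ and $\cN=\|g\|_\cH+\|\xi\|_\cW+\|v_b\|_V+\|b\|_{H^s(\Gamma_1)}$.

(i) We have $\|e_\alpha\|_\cH\le C\omega_s\cN$. If $s\le1$, then $\|e_\alpha\|_\cH=o(\omega_s)$ for fixed data.

(ii) If $s=3/2$, the limit
\begin{equation}\label{defku}
k(u_q)=\lim_{r\to0^+}r^{-1/2}\big(u_q(-r,0,\cdot)-b|_\Sigma\big)
\end{equation}
exists in $\cE$, $\|k(u_q)\|_\cE\le C\cN$, and for all $G\in\cH$
\begin{gather}
\|\nabla e_\alpha-k(u_q)\nabla Y_\alpha\|_\cH+\|\dot e_\alpha\|_{L^2(V_0')}\le C\ep\ell^{3/2}\cN,\label{s1}\\
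\big|(e_\alpha,G)_\cH-\tfrac14\ep\ell\,(k(u_q),k(PG))_\cE\big|\le C\ep\ell^{1/2}\cN\|G\|_\cH .\label{s2}
\end{gather}
\end{prop}

\begin{proof}
(i) The functions $u_q-v_b$ and $u_{\alpha q}-v_b$ vanish at $t=0$. By (\ref{var}) and (\ref{vara}), they solve the equations associated with $a$ and $a_\alpha$ for the same right-hand side $L(t,\cdot)-a(v_b,\cdot)$. Testing with $PG$ and $P_\alpha G$ and subtracting, we obtain
\begin{equation}\label{dual}
(e_\alpha,G)_\cH=(g,w_G)_\cH-(q,w_G)_\cQ-\int_0^Ta(v_b,w_G)\,dt .
\end{equation}
By Proposition \ref{evol} and Lemma \ref{hardy}(i),
\begin{equation}\label{dual1}
\begin{split}
|(g,w_G)_\cH|+|(q,w_G)_\cQ|&\le\|g\|_\cH\|w_G\|_\cH+\|r^{-1/4}q\|_\cQ\|r^{1/4}w_G\|_\cQ\\
&\le C\ep\ell\,(\|g\|_\cH+\|\xi\|_\cW)\|G\|_\cH .
\end{split}
\end{equation}
Extend $b$ boundedly to $\tilde b\in H^s(\Gamma)$, and let $B$ be the harmonic function with trace $\tilde b$. Since $v_b-B\in V_0$, we have $a(v_b-B,w_G)=\langle\dot w_G,v_b-B\rangle$. The integral of this term is at most $C\ep\ell\cN\|G\|_\cH$ in modulus. The Dirichlet-to-Neumann map is bounded from $H^s(\Gamma)$ to $H^{s-1}(\Gamma)$, so (\ref{p3}) gives
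\[
\int_0^T|a(B,w_G)|\,dt=\int_0^T|\langle\partial_\nu B,w_G\rangle_\Gamma|\,dt\le C\omega_s\|\tilde b\|_{H^s(\Gamma)}\|G\|_\cH .
\]
This proves the first assertion. For the second, split $\tilde b$ in the last estimate into a smooth function, which contributes $O(\ep\ell)\|G\|_\cH$, and a function of arbitrarily small norm in $H^s(\Gamma)$.

(ii) This time choose $B\in H^2(\Omega)$ with $B=b$ on $\Gamma_1$, $\partial_\nu B=0$ on $\Gamma$ and $\|B\|_{H^2(\Omega)}\le C\cN$. For almost every $t$, the product $d\,\xi(t)$ belongs to $H_0^1(\Omega)$ and has Laplacian in $H$. Hence it belongs to $H^2(\Omega)$, and $-\partial_\nu(d\,\xi)=\xi$ on $\Gamma$. Therefore $U=B+d\,\xi$ satisfies
\[
U=b\ \text{ and }\ \partial_\nu U=0\ \text{ on }\Gamma_1,\qquad -\partial_\nu U=q\ \text{ on }\Gamma_2 .
\]
Thus $U$ satisfies the boundary conditions of $S$ and of every $S_\alpha$ at the same time. It follows that $v=u_q-U$ and $v_\alpha=u_{\alpha q}-U$ solve the equations for $A$ and $A_\alpha$ with the same source $g-\dot U+\Delta U\in\cH$ and the same initial value $v_b-U(0)\in V_0$. So $\|v\|_\cW\le C\cN$, and Proposition \ref{evol} applies to $e_\alpha=v_\alpha-v$.

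On $\Gamma$ we have $U=B$, and $\|B(-r,0,\cdot)-b\|_{L^2(\Sigma)}\le Cr^{3/4}\cN$. Hence the limit (\ref{defku}) exists and equals $k(v)$, and (\ref{s1}) follows from (\ref{p1}).

The form $a_\alpha$ is affine in $\alpha$, so $\alpha\mapsto v_\alpha\in L^2(V)$ is smooth. Its derivative $z$ satisfies $z(0)=0$ and $\langle\dot z,\varphi\rangle+a_\alpha(z,\varphi)=-(v_\alpha,\varphi)_{L^2(\Gamma_1)}$ for $\varphi\in V$. We test with $P_\alpha G$ and recall that $v=PG=0$ on $\Gamma_1$. By (\ref{p2}) and (\ref{n4}),
\[
\frac{d}{d\alpha}(e_\alpha,G)_\cH=-(e_\alpha,w_G)_{L^2(L^2(\Gamma_1))}=-\frac{\log\alpha}{4\alpha^2}(k(v),k(PG))_\cE+O\Big(\frac{\sqrt{\log\alpha}}{\alpha^2}\Big)\cN\|G\|_\cH .
\]
Since $e_\alpha\to0$ in $\cH$, integration from $\alpha$ to $\infty$ gives (\ref{s2}).
\end{proof}

\section{Asymptotic Behaviour of the Neumann Boundary Optimal Control Problems when $\mathbf{\alpha\to\infty}$}

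We turn to the optimal solutions. As in \cite{BGT}, let $\cC q=u_q-u_0$ and $\cC_\alpha q=u_{\alpha q}-u_{\alpha0}$. These are linear operators from $\cQ$ to $\cH$, with adjoints $\cC^*G=-PG|_{\Gamma_2}$ and $\cC_\alpha^*G=-P_\alpha G|_{\Gamma_2}$. The optimality conditions \cite[Lemmas 2.2 and 2.3]{BGT} read
\begin{equation}\label{opt}
\op=P(\ou-z_d),\quad M\oq=\op|_{\Gamma_2},\qquad \op_\alpha=P_\alpha(\ou_\alpha-z_d),\quad M\oq_\alpha=\op_\alpha|_{\Gamma_2}.
\end{equation}
The energy estimate and Lemma \ref{hardy}(i) give, uniformly in $\alpha$,
\begin{equation}\label{unif}
\begin{split}
\|P_\alpha G\|_{L^2(V)}+\|\partial_tP_\alpha G\|_{L^2(V_0')}&\le C\|G\|_\cH,\\
\|\cC_\alpha q\|_{L^2(V)}+\|\partial_t\cC_\alpha q\|_{L^2(V_0')}&\le C\|r^{1/4}q\|_\cQ .
\end{split}
\end{equation}
By (\ref{p3}) with $s=1$, we also have, in operator norm,
\begin{equation}\label{CaC}
\|\cC_\alpha-\cC\|=\|\cC_\alpha^*-\cC^*\|\le C\ep\ell^{3/2}.
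\end{equation}
Since $\op\in\cW$, we can define
\[
\kappa=k(\op)=M\lim_{r\to0^+}r^{-1/2}\,\oq(-r,0,\cdot)\in\cE .
\]

\begin{thm}\label{main}
Assume (G). Let $g,z_d\in\cH$, $v_b\in V$ and $b=v_b|_{\Gamma_1}$, and let $\omega_s$ be given by (\ref{omega}).

(i) If $b\in H^s(\Gamma_1)$ with $s\ge1/2$, then
\begin{equation}\label{m0}
\begin{split}
&\Big\|\oq_\alpha-\oq-\frac\kappa M\Theta_\alpha\Big\|_\cQ+\|\ou_\alpha-\ou\|_\cH+\|\partial_t(\op_\alpha-\op)\|_{L^2(V_0')}+\Big|\|\op_\alpha-\op\|_{L^2(V)}-\frac{\|\kappa\|_\cE}{2\sqrt\alpha}\Big|\\
&\qquad\le C\omega_s\big(\|g\|_\cH+\|z_d\|_\cH+\|v_b\|_V+\|b\|_{H^s(\Gamma_1)}\big).
\end{split}
\end{equation}
If $s\le1$, the left-hand side is $o(\omega_s)$ for fixed data. In particular,
\begin{align}
\lim_{\alpha\to\infty}\sqrt\alpha\,\|\op_\alpha-\op\|_{L^2(V)}&=\frac{\|\kappa\|_\cE}2&&\text{if }b\in H^{1/2}(\Gamma_1),\label{m1}\\
\lim_{\alpha\to\infty}\alpha^s\|\oq_\alpha-\oq\|_\cQ&=0&&\text{if }b\in H^s(\Gamma_1),\ \tfrac12\le s<1,\label{m2}\\
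\lim_{\alpha\to\infty}\frac{\alpha}{(\log\alpha)^{3/2}}\|\oq_\alpha-\oq\|_\cQ&=\frac{\|\kappa\|_\cE}{2\sqrt3\,\pi M}&&\text{if }b\in H^1(\Gamma_1).\label{m3}
\end{align}

(ii) Let $b\in H^{3/2}(\Gamma_1)$, and let $\kappa_u=k(\ou)$ be given by (\ref{defku}). Then, for fixed data,
\begin{gather}
\Big|\|\ou_\alpha-\ou\|_{L^2(V)}-\frac{\|\kappa_u\|_\cE}{2\sqrt\alpha}\Big|+\|\partial_t(\ou_\alpha-\ou)\|_{L^2(V_0')}=O\Big(\frac{(\log\alpha)^{3/2}}\alpha\Big),\label{m4}\\
J_\alpha(\oq_\alpha)=J(\oq)+\frac{\log\alpha}{4\alpha}(\kappa_u,\kappa)_\cE+O\Big(\frac{\sqrt{\log\alpha}}\alpha\Big),\label{m5}\\
\Big\|\ou_\alpha-\ou-\frac{\log\alpha}\alpha\,u^{(1)}\Big\|_\cH=O\Big(\frac{\sqrt{\log\alpha}}\alpha\Big).\label{m6}
\end{gather}
Here $u^{(1)}\in\cH$ is the unique solution of
\begin{equation}\label{u1}
\big((I+M^{-1}\cC\cC^*)u^{(1)},G\big)_\cH=\frac14(\kappa_u,k(PG))_\cE-\frac1{4M}(\kappa,k(\cC\cC^*G))_\cE\qquad\forall G\in\cH .
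\end{equation}
\end{thm}

\begin{proof}
The proof has three steps. We write
\[
F=\ou-z_d,\qquad \eta_\alpha=\oq_\alpha-\oq,\qquad e_\alpha=u_{\alpha\oq}-\ou .
\]
From $J(\oq)\le J(0)$ we get
\begin{equation}\label{apriori}
\|\op\|_\cW\le C\|F\|_\cH\le C(\|g\|_\cH+\|z_d\|_\cH+\|v_b\|_V).
\end{equation}
By (\ref{opt}), Proposition \ref{states} applies to $e_\alpha$ with $\xi=\op/M$.

\textbf{Step 1.} By linearity and (\ref{opt}),
\begin{equation}\label{sys}
\ou_\alpha-\ou=e_\alpha+\cC_\alpha\eta_\alpha,\qquad \op_\alpha-\op=w_F+P_\alpha(\ou_\alpha-\ou),\qquad M\eta_\alpha=w_F-\cC_\alpha^*(\ou_\alpha-\ou),
\end{equation}
where $w_F$ also denotes its trace on $\Gamma_2$. Eliminating $\eta_\alpha$, we find
\begin{equation}\label{elim}
(I+M^{-1}\cC_\alpha\cC_\alpha^*)(\ou_\alpha-\ou)=e_\alpha+M^{-1}\cC_\alpha w_F .
\end{equation}
The operator on the left has an inverse of norm at most one. By (\ref{unif}) and (\ref{p3}),
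\begin{equation}\label{uH}
\|\ou_\alpha-\ou\|_\cH\le\|e_\alpha\|_\cH+C\|r^{1/4}w_F\|_\cQ\le\|e_\alpha\|_\cH+C\ep\ell\|F\|_\cH .
\end{equation}

\textbf{Step 2.} Proposition \ref{evol}, (\ref{n1}) and (\ref{n2}) give
\[
\|w_F-\kappa\Theta_\alpha\|_\cQ+\|\dot w_F\|_{L^2(V_0')}+\big|\|w_F\|_{L^2(V)}-\tfrac12\ep^{1/2}\|\kappa\|_\cE\big|\le C\ep\ell\|F\|_\cH .
\]
By (\ref{sys}), (\ref{unif}) and (\ref{uH}), the left-hand side of (\ref{m0}) is therefore at most
\[
C\|e_\alpha\|_\cH+C\ep\ell\|F\|_\cH .
\]
Proposition \ref{states}(i) and (\ref{apriori}) now prove (\ref{m0}) and its refinement for $s\le1$. The limits (\ref{m1})--(\ref{m3}) follow, the last two with the help of (\ref{n3}).

\textbf{Step 3.} Let $b\in H^{3/2}(\Gamma_1)$. We already know that $\|\eta_\alpha\|_\cQ=O(\ep\ell^{3/2})$ and $\|e_\alpha\|_\cH=O(\ep\ell)$. So (\ref{m4}) follows from the first identity in (\ref{sys}), together with (\ref{unif}), (\ref{s1}) and (\ref{n1}).

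Since $J_\alpha$ is quadratic and is minimized at $\oq_\alpha$,
\[
J_\alpha(\oq)-J_\alpha(\oq_\alpha)=\tfrac12\|\cC_\alpha\eta_\alpha\|_\cH^2+\tfrac M2\|\eta_\alpha\|_\cQ^2=O(\ep^2\ell^3).
\]
Also, $J_\alpha(\oq)-J(\oq)=(e_\alpha,F)_\cH+\frac12\|e_\alpha\|_\cH^2$. Thus (\ref{m5}) follows from (\ref{s2}) with $G=F$.

Finally, let $G\in\cH$. The flux $\cC^*G$ is the trace of $-PG\in\cW$, so Proposition \ref{states}(ii) applies to it with $g=0$ and $v_b=0$. In particular $\|k(\cC\cC^*G)\|_\cE\le C\|G\|_\cH$, and (\ref{u1}) has a unique solution. On $\Gamma_2$ we have $w_F=-(\cC_\alpha^*-\cC^*)F$. Using (\ref{CaC}) and then (\ref{s2}), we obtain
\begin{align*}
(\cC_\alpha w_F,G)_\cH&=-\big(F,(\cC_\alpha-\cC)\cC^*G\big)_\cH+O(\ep^2\ell^3)\|G\|_\cH\\
&=-\tfrac14\ep\ell\,(\kappa,k(\cC\cC^*G))_\cE+O(\ep\ell^{1/2})\|G\|_\cH .
\end{align*}
Together with (\ref{s2}) for $e_\alpha$, this shows that the right-hand side of (\ref{elim}) equals
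\[
\ep\ell\,(I+M^{-1}\cC\cC^*)u^{(1)}+O(\ep\ell^{1/2})\quad\text{in }\cH .
\]
By (\ref{CaC}) we may replace $\cC$ by $\cC_\alpha$ in this expression, and (\ref{m6}) follows.
\end{proof}

The theorem also measures the loss incurred when $\oq_\alpha$ is used as a control for the system $S$.

\begin{cor}
Under the hypotheses of Theorem \ref{main}, if $b\in H^1(\Gamma_1)$, then
\[
\lim_{\alpha\to\infty}\frac{\alpha^2}{(\log\alpha)^3}\big(J(\oq_\alpha)-J(\oq)\big)=\frac{\|\kappa\|_\cE^2}{24\pi^2M}.
\]
\end{cor}

\begin{proof}
We have $J(\oq_\alpha)-J(\oq)=\frac12\|\cC\eta_\alpha\|_\cH^2+\frac M2\|\eta_\alpha\|_\cQ^2$, and
\[
\cC\eta_\alpha=(\ou_\alpha-\ou)-e_\alpha+(\cC-\cC_\alpha)\eta_\alpha=o(\omega_1)\quad\text{in }\cH .
\]
It remains to apply (\ref{m3}).
\end{proof}

\begin{rem}
The logarithms are due to the interface. If $\Gamma$ is smooth and $\Gamma_1$, $\Gamma_2$ have disjoint closures, then $D(A)\subset H^2(\Omega)$ and (\ref{green}) holds with $K=0$. Step 2 of Proposition \ref{res} then gives $\|w\|_V\le C\ep\|f\|_H$. By (\ref{dual}), (\ref{sys}) and (\ref{elim}), $\|\oq_\alpha-\oq\|_\cQ=O(1/\alpha)$. This is the order found in \cite{BoGT} for the stationary problem in an annulus or a spherical shell.
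\end{rem}

\section{Optimality of the Orders of Convergence}

In this Section, still under (G), we show that the limits (\ref{m1}) and (\ref{m3}) are positive for most targets, and that (\ref{m2}) is best possible.

\begin{prop}\label{generic}
For fixed $g\in\cH$ and $v_b\in V$, the set of targets $z_d$ for which $\kappa\ne0$ is open and dense in $\cH$.
\end{prop}

\begin{proof}
The map $z_d\mapsto\kappa$ is affine and continuous, so it is enough to find one target with $\kappa\ne0$. The function $\chi\sigma$ satisfies the homogeneous mixed conditions, and $\Delta(\chi\sigma)=O(r^{-1/2})$ by (\ref{lap}). Hence $\chi\sigma\in D(A)$ and $\xi=(T-t)\chi\sigma\in\cW$. Take $q=M^{-1}\xi|_{\Gamma_2}$ and $z_d=u_q+\dot\xi-A\xi$. Then $P(u_q-z_d)=\xi$, so $q$ satisfies the optimality condition. Therefore $q=\oq$ and $\kappa=k(\xi)=T-t$.
\end{proof}

\begin{thm}\label{sharp}
Let $1/2\le s<1$ and $g=z_d=0$. Let $\omega$ be any positive function with $\alpha^s\omega(\alpha)\to0$ as $\alpha\to\infty$. Then there is $v_b\in V$, with $b=v_b|_{\Gamma_1}\in H^s(\Gamma_1)$, such that
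\[
\limsup_{\alpha\to\infty}\frac{\|\oq_\alpha-\oq\|_\cQ}{\omega(\alpha)}=\infty .
\]
In particular, the space $H^1(\Gamma_1)$ in (\ref{m3}) cannot be replaced by $H^s(\Gamma_1)$.
\end{thm}

\begin{proof}
Let $E_s$ be the Banach space of those $v_b\in V$ whose trace $b$ belongs to $H^s(\Gamma_1)$, with norm $\|v_b\|_V+\|b\|_{H^s(\Gamma_1)}$. As $g=z_d=0$, the map $v_b\mapsto\eta_\alpha=\oq_\alpha-\oq$ is linear and bounded from $E_s$ to $\cQ$. By the uniform boundedness principle, it suffices to prove that its norm is at least $c\alpha^{-s}$ for large $\alpha$.

\textbf{Step 1.} Consider the bounded linear functional on $\cH$
\[
\mathcal L(G)=\int_0^T\int_\Sigma k(PG)\,dy\,dt .
\]
If $G\ge0$, then $PG\ge0$, and so $k(PG)\ge0$ by (\ref{defk}). Moreover $\mathcal L(-\dot\xi+A\xi)>0$ for the function $\xi$ in the proof of Proposition \ref{generic}. Hence $\mathcal L$ is represented by a nonnegative, nonzero element of $\cH$.

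From now on, let $G=\cC(-1)$. This is a nonnegative solution of the heat equation with $\partial_\nu G=1$ on $\Gamma_2$, so it does not vanish identically on any $\Omega\times(0,t_0)$. By the strong maximum principle $G>0$ in $\Omega\times(0,T)$. Therefore $\mathcal L(G)>0$.

\textbf{Step 2.} There is a real $\Phi\in C^\infty(\overline\Pi)$, with bounded support, such that
\[
c_0=\int_\Pi\nabla\Phi\cdot\nabla Y\,dx\ne0 .
\]
Otherwise (\ref{Yweak}) would force $Y=1/(2\sqrt r)$ on $I_+$, whereas $Y$ is bounded. For large $\alpha$, take $v_b=\Phi(\alpha x)$ in $\cT$ and $v_b=0$ elsewhere. By scaling, and by interpolation between $L^2(\Gamma)$ and $H^1(\Gamma)$,
\begin{equation}\label{size}
\|v_b\|_V\le C,\qquad \|v_b\|_{E_s}\le C\alpha^{s-1/2}.
\end{equation}
We use the notation of the proof of Theorem \ref{main} for these data. The norms $\|\op\|_\cW$, $\|F\|_\cH$ and $\|e_\alpha\|_\cH$ are bounded independently of $\alpha$. By (\ref{dual}), (\ref{dual1}) and Proposition \ref{evol},
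\begin{equation}\label{low}
(e_\alpha,G)_\cH=-\big(\nabla v_b,k(PG)\nabla Y_\alpha\big)_\cH+O(\ep\ell)=-c_0\mathcal L(G)\,\ep^{1/2}+O(\ep\ell).
\end{equation}
In the last equality we used that $r=O(\ep)$ on the support of $v_b$.

On the other hand, (\ref{sys}) gives $\cC_\alpha^*e_\alpha=w_F-(M+\cC_\alpha^*\cC_\alpha)\eta_\alpha$. With (\ref{CaC}), this implies
\[
|(e_\alpha,G)_\cH|\le C\|\cC^*e_\alpha\|_\cQ\le C\|\eta_\alpha\|_\cQ+C\ep\ell^{3/2}.
\]
Comparing with (\ref{low}), we obtain $\|\eta_\alpha\|_\cQ\ge c\alpha^{-1/2}$ for large $\alpha$. By (\ref{size}), $\|\eta_\alpha\|_\cQ\ge c\alpha^{-s}\|v_b\|_{E_s}$, as required.
\end{proof}

\end{document}
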